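# No Parametric Copula Makes Joint Estimation of Marginal Treatment Effects Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint models for an outcome and baseline covariates offer covariate-adjusted inference on marginal odds and hazard ratios by maximum likelihood. In a primary analysis, however, adjustment should remain valid whenever the unadjusted analysis is. Whether joint models meet this standard, possibly with a better copula than the Gaussian, has been open.

We prove a general impossibility theorem. Let a continuous outcome follow a marginal transformation model with any link and an unspecified transformation function. Let its dependence on the covariates be described by a smooth conditional family with $q$ parameters, each of which may be an arbitrary function of covariates and treatment. This covers parametric copulas and many flexible regression models. Fix a nondegenerate dependence structure in both arms. Then, for all but at most $(2q+1)^2$ values of the treatment effect, every estimator that is efficient in the joint model is biased by a misspecification that leaves the outcome and covariate distributions intact. The coverage of its confidence interval can tend to zero.

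For the Gaussian copula of nonparanormal adjusted marginal inference, we identify the exceptions. Cohen's $d$ with a linear transformation is robust. The probit link with a flexible transformation is robust at the null hypothesis and nowhere else. For other links, and for binary, ordinal, and right-censored outcomes, there are trials with identical outcome distributions in both arms in which the Wald test and the permutation score test reject with probability tending to one.

**Keywords:** covariate adjustment, copula, model misspecification, transformation model, semiparametric efficiency, randomized trial.

## 1. Introduction

The primary result of a randomized trial is usually a *marginal treatment effect*, a comparison of the outcome distributions in two arms. Baseline covariates can make this comparison more precise. Regulatory guidance encourages their use, provided that inference stays valid under roughly the assumptions of an unadjusted analysis (FDA 2023). The relation between outcome and covariates is not among those assumptions.

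There are two main ways of adjusting a noncollapsible effect without changing its meaning. The first adds a term with mean zero to an unadjusted estimating equation (Zhang et al. 2008; Lu and Tsiatis 2008; Ye et al. 2024). Its validity follows from randomization.

The second makes the marginal effect a parameter of a joint likelihood, as in the frugal parameterization of Evans and Didelez (2024). Nonparanormal adjusted marginal inference (NAMI; Dandl and Hothorn 2026) couples a marginal transformation model to the covariates through a Gaussian copula. Wüthrich and Hothorn (2026) let the copula differ between arms (NAMI-HTE), so that one fit gives the marginal, prognostic, and predictive effects. They leave open whether the method meets the regulatory standard when the copula is wrong. Wüthrich, Baillie, and Dandl (2026) construct a permutation test from NAMI scores. It is exact under the sharp null hypothesis of no effect on any patient, which is narrower than the hypothesis of no marginal effect.

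That a wrong copula can bias marginal parameters is known. Prokhorov and Schmidt (2009) also show that some copulas are robust when the true distribution is radially symmetric. Medovikov et al. (2024) describe the search for a general class of robust, informative copulas as unresolved. These works concern parametric margins. A trial asks for less: only one scalar has to be right, while the transformation function and the copula parameters are free to absorb the misspecification. It was therefore conceivable that a suitable copula, or a flexible model for the covariate effects, would suffice.

This work rules that out. We (i) prove an impossibility theorem for every link and every smooth dependence model with finitely many conditional parameters, (ii) determine the exceptions for the Gaussian copula, including type I error for discrete and censored outcomes, and (iii) identify the feature that a robust joint likelihood needs.

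Section 2 gives a small example. Section 3 states the general theorem, and Section 4 treats NAMI and NAMI-HTE. All proofs are in the Appendix.

## 2. Motivating example

Consider a balanced trial with a binary outcome $Y$ and a standard normal covariate $V$. Write $u=\Phi(V)$ and
$$d(u)=u(1-u)\{1-5u(1-u)\}.$$
Let the response probability be $u+d(u)$ under treatment and $u-d(u)$ under control. Both curves increase with $V$. Since $\int_0^1 d(u)\,du=0$, both arms have response rate $1/2$, and the marginal log-odds ratio is zero.

Pooled over the arms, the response probability is $\Phi(V)$, which is exactly a Gaussian copula model. NAMI fitted under the null hypothesis therefore recovers the pooled distribution. At this fit, the score of a treated patient for the treatment effect is a positive multiple of $\phi(V)(Y-u)/\{u(1-u)\}$. By the bivariate normal orthant formula, the mean of this expression is
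$$\mathbb E\big[\phi(V)\{1-5u(1-u)\}\big]=\frac1{2\sqrt\pi}\left(\frac{5\arcsin(1/3)}{2\pi}-\frac14\right)\approx0.0058 .$$

The mean is small but not zero, so the expected log-likelihood is not maximized at a zero treatment effect. The cause is that the score weights the residual $Y-u$ by a function of the covariate. Its expectation then depends on more than the two margins. We now show that this feature cannot be designed away.

## 3. Methods

### 3.1 Marginal transformation models

We observe $n$ independent copies of $(W,X,Y)$. The treatment $W\in\{0,1\}$ has known probabilities $\pi_0,\pi_1>0$ and is independent of the covariates $X$. The covariates have distribution $\mu$ on a standard Borel space. The marginal model is
$$\mathbb P(Y\le y\mid W=w)=G\{h(y)-\tau w\},\tag{1}$$
where $G$ is a known distribution function with a positive, continuously differentiable density $g$ on $\mathbb R$. Normal, logistic, and minimum extreme value $G$ make $\tau$ a latent Cohen's $d$, a log-odds ratio, and a log-hazard ratio, up to sign conventions.

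In this section $Y$ is continuous, and $h$ is an unspecified increasing homeomorphism from its range onto $\mathbb R$. The variable $T=h(Y)-\tau W$ has distribution $G$ in both arms. Let $Q_w$ be the distribution of $(T,X)$ in arm $w$, that is, the copula written on the scale of $G$. The distribution $P$ of the data is determined by $(\tau,h,Q_0,Q_1)$.

A *margin-preserving perturbation* is a bounded function $\kappa(W,Y,X)$ with
$$\mathbb E(\kappa\mid W,Y)=\mathbb E(\kappa\mid W,X)=0 .$$
For small $|\varepsilon|$, the distribution $P_\varepsilon=(1+\varepsilon\kappa)P$ gives $(W,Y)$ and $(W,X)$ the same laws as $P$ does. It describes a randomized trial in which (1) holds with the same $\tau$ and $h$. The unadjusted analysis is unaffected.

### 3.2 Working models for the dependence

A *working model of index dimension $q$* leaves $\tau$ and $h$ free. It restricts $(Q_0,Q_1)$ to a given set of pairs of the form
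$$Q_w(T\le t\mid X=x)=K_{w,x}\big(R_w(t),\zeta_w(x)\big).\tag{2}$$
The $K_{w,x}$ are fixed, continuously differentiable functions on open subsets of $\mathbb R\times\mathbb R^q$. The function $R_w$ is increasing and continuously differentiable, and $\zeta_w$ maps covariate values to $\mathbb R^q$. Both $R_w$ and $\zeta_w$ may be restricted in any way or left unspecified. Examples include:

- Any smooth parametric copula, with common or arm-specific parameter $\theta_w$ and unspecified covariate margins $F_j$. Take $R_w=G$ and let $\zeta_w(x)$ consist of $\theta_w$ and the values $F_j(x_j)$, adding $F_j(x_j-)$ for discrete covariates.
- Conditional Cox, proportional odds, or probit models with arm-specific baselines and arbitrary regression functions, subject to (1). Here $q=1$.
- Location-scale models after an unknown transformation, with arbitrary location and scale functions, subject to (1). Here $q=2$.

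Let $f_w(t\mid x)$ be the conditional density under $Q_w$, and put $\ell_w=\partial_t\log f_w$. At the true pair $(Q_0,Q_1)$ we assume, for both arms:

**(A1)** $f_w$ is positive and continuously differentiable in $t$, and $\ell_w\in L^2(Q_w)$.

**(A2)** For a set of pairs $(x_1,x_2)$ of positive $\mu\otimes\mu$-measure, $\ell_w(t,x_1)\ne\ell_w(t,x_2)$ for almost every $t$.

If $K_{w,x}$ is real-analytic in its first argument, as for the usual copula families, (A2) says only that $Y$ and $X$ are dependent in arm $w$.

A path $\varepsilon\mapsto(\tau_\varepsilon,h_\varepsilon,Q_{0,\varepsilon},Q_{1,\varepsilon})$ through $P$ in the working model is *smooth* if it is differentiable in quadratic mean and if
$$\tau_\varepsilon,\qquad H_{w,\varepsilon}(y)=R_{w,\varepsilon}\{h_\varepsilon(y)-\tau_\varepsilon w\},\qquad \zeta_{w,\varepsilon}(x)$$
are differentiable at $\varepsilon=0$ for every $y$ and $x$. The *tangent space* is the closed linear span of the scores of smooth paths.

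The *efficient influence function* $\psi$ is the unique element of the tangent space with $\mathbb E(\psi s)=\dot\tau$ for every smooth path, where $s$ is the score and $\dot\tau$ the derivative of $\tau_\varepsilon$. It exists because one can project onto the tangent space the influence function of an unadjusted estimator, such as the one based on dichotomizing $Y$.

We call an estimator *efficient* if, under $P$,
$$\hat\tau=\tau+\frac1n\sum_{i=1}^n\psi(W_i,Y_i,X_i)+o_P(n^{-1/2}).$$
Every regular estimator that attains the bound $\sigma^2=\mathbb E\psi^2$ has this expansion (van der Vaart 1998, Lemma 25.23). It is the expansion sought for sieve maximum likelihood in copula models (Chen et al. 2006).

The same definitions apply to parametric working models, for which we use the usual condition:

**(R)** The parameter set is compact, and the true value is identified and interior. The log-likelihood is twice continuously differentiable. It and its first two derivatives have a square-integrable envelope. The Fisher information is nonsingular and equals minus the expected Hessian.

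### 3.3 Sensitivity to misspecification

The *sensitivity* of the working model at $P$ is
$$B=\sup\{\mathbb E(\psi\kappa):\ \kappa\text{ is margin-preserving},\ \mathbb E\kappa^2\le1\}.$$
The next lemma collects standard consequences of $B>0$ (compare White 1982; Chen and Santos 2018).

**Lemma 1.** *Consequences of positive sensitivity.*

*Let $B>0$, and let $\kappa$ be margin-preserving with $\mathbb E(\psi\kappa)\neq0$.*

*(a) Every efficient estimator satisfies $\sqrt n(\hat\tau-\tau)\Rightarrow N\{c\,\mathbb E(\psi\kappa),\sigma^2\}$ under $P_{c/\sqrt n}$. If $\sqrt n\,d_n$ converges in probability under $P$ to a finite constant, there are $\varepsilon_n\to0$ such that the coverage of $\hat\tau\pm d_n$ under $P_{\varepsilon_n}$ tends to zero.*

*(b) An asymptotically linear estimator that is regular in the working model and along all margin-preserving perturbations has asymptotic variance at least $\sigma^2+B^2$.*

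*(c) In a parametric working model satisfying (R), for every sufficiently small fixed $\varepsilon$, the maximum likelihood estimator converges under $P_\varepsilon$ to $\tau+\varepsilon\,\mathbb E(\psi\kappa)+o(\varepsilon)$.*

Part (a) applies equally to model-based, sandwich, and bootstrap standard errors that stabilize at the usual rate. It also covers procedures that switch to a robust analysis after a goodness-of-fit check, if the check passes with probability tending to one under $P$.

### 3.4 The impossibility theorem

**Theorem 1.** *No working model of finite index dimension is robust.*

*Fix a link $G$, a working model of index dimension $q$, and a pair $(Q_0,Q_1)$ in it that satisfies (A1) and (A2). There is a set $\mathcal E\subset\mathbb R$ with at most $(2q+1)^2$ elements such that*
$$B>0\quad\text{for every }\tau\notin\mathcal E .$$
*The set $\mathcal E$ depends neither on $h$ nor on the allocation ratio.*

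Thus, apart from finitely many effect sizes, the precision promised by the joint likelihood cannot be attained by a valid estimator. The bound does not depend on how flexible the functions $\zeta_w$ are. Better estimation of the covariate effects within (2) does not help.

The proof has three steps. First, $B=0$ forces $\psi$ to be a function of the outcome plus a function of the covariates in each arm. This additive structure is familiar from estimation with known margins (Bickel et al. 1991). Second, in a model of the form (2), the outcome part is confined to a space of dimension at most $2q+1$. Third, because $h$ is unknown, the weighted derivatives of the two outcome parts must be proportional after a translation by $\tau$. Two finite-dimensional spaces of such functions can be matched by only finitely many translations.

In practice, $h$ is expanded in a finite basis. The failure is then an ordinary inconsistency.

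**Corollary 1.** *Inconsistency of maximum likelihood.*

*In Theorem 1, let $\tau\notin\mathcal E$. Consider nested parametric submodels through $P$ that satisfy (R) and whose score spaces have a dense union in the tangent space. There is one margin-preserving $\kappa$ such that, in every sufficiently large submodel, the maximum likelihood estimator of $\tau$ is inconsistent under $P_\varepsilon$ for all sufficiently small $\varepsilon\ne0$. The first-order coefficient of the bias has a nonzero limit as the submodel grows.*

### 3.5 Models outside the theorem

The proof shows what a robust likelihood needs: an infinite-dimensional family of additive directions in the outcome. Odds-ratio models provide them.

Given a bounded function $\rho(y,x)$ and margins $F$ and $\mu$, there is a unique distribution $Q_{F,\mu,\rho}$ with these margins whose density with respect to $F\otimes\mu$ has the form $\exp\{A(y)+D(x)+\rho(y,x)\}$. The functions $A$ and $D$ are bounded (see Nutz 2022). The following proposition is the argument of Fitzmaurice and Laird (1993), transferred to this setting.

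**Proposition 1.** *Robustness of odds-ratio models.*

*Let the working distribution in arm $w$ be $Q_{F_w,\mu,\rho_w}$, with $F_w$ following (1). Suppose that (1) is true and that the dependence is arbitrary. For every choice of $(\rho_0,\rho_1)$, the expected log-likelihood is uniquely maximized at the true margins, and hence at the true $\tau$.*

The essential difference from a copula is that $\rho_w$ stays fixed on the outcome scale when $\tau$ and $h$ change.

## 4. Specific model applications

We now consider NAMI and NAMI-HTE with continuous covariates. Let $V\sim N(0,\Sigma)$ be the vector of transformed covariates, with $\Sigma$ nonsingular, and put $z(t)=\Phi^{-1}\{G(t)\}$. The latent normal outcome $Z=z(T)$ satisfies
$$\mathbb P(Z\le z\mid V=v,W=w)=\Phi(a_wz-b_w^\top v),\qquad a_w=(1+b_w^\top\Sigma b_w)^{1/2}.\tag{3}$$
Up to sign and scaling, $b_0$ contains the prognostic effects and $b_1-b_0$ the predictive effects of Wüthrich and Hothorn (2026). NAMI imposes $b_0=b_1$. Condition (A1) holds for the probit, logit, and complementary log-log links.

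### 4.1 Continuous outcomes

**Theorem 2.** *The Gaussian copula has no nonzero exceptional effect.*

*In NAMI or NAMI-HTE with unspecified $h$, assume (A1) and $b_0,b_1\ne0$. Then $B>0$ for every $\tau\neq0$, whatever the link.*

With the probit link, the working likelihood is Gaussian after transformation. The pseudo-likelihood argument of Gourieroux et al. (1984) then yields two robust cases.

**Proposition 2.** *The normal exceptions.*

*Let $G=\Phi$, let $Y$ be uncensored, and let the classes for $h$ and the covariate transformations be closed under increasing affine maps. Let the true distribution be arbitrary with $W$ independent of $X$. Consider any maximizer of the expected log-likelihood of NAMI or NAMI-HTE at which the transformed variables have finite, nonsingular covariance matrices in both arms. Then*
$$\tau^*=\mathbb E\{h^*(Y)\mid W=1\}-\mathbb E\{h^*(Y)\mid W=0\}.$$
*In particular, $\tau^*=0$ if the two outcome distributions coincide. If $h$ is restricted to be linear and the outcome variances are equal, $\tau^*$ is the marginal Cohen's $d$.*

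### 4.2 Ordinal, binary, and survival outcomes, and the type I error

For an ordinal or binary outcome, only the interval between two cutpoints that contains $Z$ is observed. For a survival outcome, the censoring time is independent of $(W,X,Y)$, and its distribution is held fixed under perturbation.

**Theorem 3.** *Failure at the null hypothesis.*

*Consider NAMI or NAMI-HTE with any parametric basis for $h$ that contains the constants. Assume (R) at a distribution with $\tau=0$ and $b_0=b_1\ne0$. Then $B>0$ in each of the following cases:*

*(i) the outcome is continuous and uncensored, and $G$ is not a normal distribution function;*

*(ii) the outcome is binary or ordinal, with any link;*

*(iii) the outcome is continuous and right-censored, with any link, and the censoring time falls in the interior of the outcome range with positive probability.*

*In each case there are trials, with density ratio to the working model uniformly as close to one as desired, in which the two arms have identical outcome distributions and $\hat\tau$ has a nonzero limit. A two-sided Wald test with any standard error tending to zero then rejects $\tau=0$ with probability tending to one. For NAMI, so does the two-sided permutation test based on null-model score residuals.*

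The last statement is consistent with the exactness proved under the sharp null hypothesis by Wüthrich, Baillie, and Dandl (2026). Permutation tests can fail under weak null hypotheses through a wrong variance, which studentization repairs (Chung and Romano 2013). Here the mean of the statistic is wrong, and studentization does not help.

**Table 1.** Robustness of the NAMI and NAMI-HTE estimate of $\tau$ to misspecified dependence.

| Marginal model | $\tau=0$ | $\tau\ne0$ |
|---|---|---|
| Probit link, linear $h$ | robust (Prop. 2) | robust (Prop. 2) |
| Probit link, flexible $h$ | robust (Prop. 2) | not robust (Thm. 2) |
| Other link, flexible $h$ | not robust (Thm. 3) | not robust (Thm. 2) |
| Binary or ordinal, any link | not robust (Thm. 3) | not studied |
| Right-censored, any link | not robust (Thm. 3) | not studied |

## 5. Discussion

Embedding a marginal effect in a joint model secures its interpretation when the model is correct. It does not secure its estimation when the dependence is wrong. Theorem 1 shows that changing the copula family, adding predictive effects, or modeling covariate effects nonparametrically cannot remove this problem within the class (2). The normal linear model, for which Wüthrich and Hothorn (2026) develop their variance theory, is the one fully robust row of Table 1.

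For a confirmatory analysis, the marginal effect can be estimated by augmentation, with the copula fitted afterwards to describe prognostic and predictive effects. If a single likelihood is wanted, Proposition 1 points to an odds-ratio parameterization. That proposition concerns the population likelihood only.

Our results have limits. Theorem 1 concerns uncensored continuous outcomes that depend on the covariates in both arms. For discrete and censored outcomes we have treated only the Gaussian copula at the null hypothesis. The theorems establish that a bias exists, and it can be small, as Section 2 shows. Its size in a given model is measured by $B$. Evaluating $B$ for realistic trial designs would show at which sample sizes the loss of validity matters.

## Appendix A. Proof of Lemma 1

(a) The path $P_\varepsilon$ has score $\kappa$ and constant $\tau$. Le Cam's third lemma gives the normal limit. By contiguity, $\sqrt n\,d_n$ has the same limit $d$ under $P_{c/\sqrt n}$ as under $P$. The coverage therefore tends to $\mathbb P\{|N(c\,\mathbb E(\psi\kappa),\sigma^2)|\le d\}$, which tends to zero as $c\to\infty$. Take $\varepsilon_n=c_n/\sqrt n$ with $c_n\to\infty$ sufficiently slowly.

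(b) Let $\tilde\psi$ be the influence function. Regularity in the working model makes $\tilde\psi-\psi$ orthogonal to the tangent space, so $\|\tilde\psi\|^2=\sigma^2+\|\tilde\psi-\psi\|^2$. Regularity along the perturbations gives $\mathbb E(\tilde\psi\kappa)=0$ for every margin-preserving $\kappa$. The Cauchy–Schwarz inequality then gives $\|\tilde\psi-\psi\|\ge B$.

(c) Let $l_\vartheta$ be the log-likelihood of one observation, $\vartheta_0$ the true parameter, and $I$ the information. Under $P_\varepsilon$, the expected log-likelihood is
$$\mathbb E\,l_\vartheta+\varepsilon\,\mathbb E(\kappa l_\vartheta).$$
By (R), it converges to the first term uniformly, together with two derivatives, as $\varepsilon\to0$. For small $\varepsilon$ it therefore has a unique maximizer. By the implicit function theorem, this maximizer is $\vartheta_0+\varepsilon I^{-1}\mathbb E(\kappa\dot l_{\vartheta_0})+o(\varepsilon)$. The uniform law of large numbers shows that the estimator converges to it. The $\tau$-component of $I^{-1}\dot l_{\vartheta_0}$ is $\psi$. ∎

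## Appendix B. Proofs of Theorem 1 and Corollary 1

A function of outcome and covariates is *additive* if it equals $A(y)+D(x)$ almost everywhere for some measurable $A$ and $D$. We do not assume that $A$ and $D$ are separately integrable.

### B.1 Zero sensitivity forces additivity

**Lemma 2.** *Let $(Y,X)$ have margins $F$ and $\mu$ and a positive density $r$ with respect to $F\otimes\mu$. If a square-integrable function $s$ is not additive, there is a bounded $\kappa$ with $\mathbb E(\kappa\mid Y)=\mathbb E(\kappa\mid X)=0$ and $\mathbb E(s\kappa)>0$.*

*Proof.* Put
$$\Delta(y,y',x,x')=s(y,x)-s(y',x)-s(y,x')+s(y',x').$$
If $\Delta=0$ almost everywhere, Fubini's theorem lets us fix $(y',x')$ and conclude that $s$ is additive. Hence, for some $M$, the following set $\Omega$ has positive product measure: the quadruples at which $\Delta\ne0$ and at whose four corners $r\ge1/M$ and $|s|\le M$.

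The function $\chi=\operatorname{sign}(\Delta)1_\Omega$ changes sign when $y,y'$ are swapped, and also when $x,x'$ are swapped. Define
$$\kappa(y,x)=\frac1{r(y,x)}\iint\chi(y,y',x,x')\,F(dy')\,\mu(dx').$$
Then $|\kappa|\le M$. Antisymmetry shows that both conditional means vanish and that $\mathbb E(s\kappa)=\frac14\int_\Omega|\Delta|>0$. ∎

Applying the lemma in one arm at a time shows that $B=0$ implies additivity of $\psi$ in each arm.

### B.2 The tangent space contains few additive functions

Fix an arm and drop the index $w$. Write functions of $(Y,X)$ as functions of $(T,X)$. For $s\in L^2(Q)$ and almost every $x$, define
$$J_xs(t)=\frac1{f(t\mid x)}\int_{-\infty}^t\{s(t',x)-\mathbb E(s\mid X=x)\}f(t'\mid x)\,dt'.$$
Let $\mathcal L_x$ be the span of the $q$ functions
$$t\mapsto\partial_{\zeta_j}K_x\big(R(t),\zeta(x)\big)\big/f(t\mid x).$$
Let $\mathcal S$ be the linear space of those $s\in L^2(Q)$ for which
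$$J_{x_1}s-J_{x_2}s\in\mathcal L_{x_1}+\mathcal L_{x_2}\tag{4}$$
holds for all $x_1,x_2$ outside some $\mu$-null set. The space $\mathcal S$ does not depend on $\tau$, $h$, or the allocation ratio.

**Lemma 3.** *(a) The restriction to this arm of every element of the tangent space belongs to $\mathcal S$.*

*(b) As $s=A(t)+D(x)$ ranges over the additive elements of $\mathcal S$, the function $A$ ranges over a space of dimension at most $2q+1$ modulo constants.*

*Proof.* (a) Take a smooth path with score $s$. Let $F_\varepsilon(y\mid x)$ be its conditional distribution function. Let $d_\varepsilon$ be the density, with respect to $\mu$, of the absolutely continuous part of its covariate distribution. Differentiability in quadratic mean implies differentiability in total variation, so
$$\int\sup_y\left|d_\varepsilon(x)F_\varepsilon(y\mid x)-F_0(y\mid x)-\varepsilon\int_{-\infty}^ys\,dF_0(\cdot\mid x)\right|\mu(dx)=o(\varepsilon).$$
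Along a subsequence, the integrand is $o(\varepsilon)$ for almost every $x$. Letting $y$ tend to the upper end of its range gives $d_\varepsilon(x)=1+\varepsilon\,\mathbb E(s\mid X=x)+o(\varepsilon)$. Hence, with $t=h(y)-\tau w$,
$$\partial_\varepsilon F_\varepsilon(y\mid x)\big|_{\varepsilon=0}=f(t\mid x)\,J_xs(t).$$

On the other hand, $F_\varepsilon(y\mid x)=K_x\big(H_\varepsilon(y),\zeta_\varepsilon(x)\big)$ and $f=\partial_1K_x\cdot R'$. By the chain rule, $J_xs$ is $\dot H/R'$ plus an element of $\mathcal L_x$. The term $\dot H/R'$ does not depend on $x$, which proves (4).

It remains to show that $\mathcal S$ is closed. If $s_n\to s$ in $L^2(Q)$, a subsequence converges in $L^2\{f(\cdot\mid x)\}$ for almost every $x$. Then $J_xs_n\to J_xs$ pointwise. A finite-dimensional space of functions is closed under pointwise limits, so (4) passes to the limit.

(b) Take finitely many additive elements of $\mathcal S$. By (A2), we can choose $x_1,x_2$ outside all their exceptional null sets such that $\ell(t,x_1)\ne\ell(t,x_2)$ for almost every $t$. Each $A$ is then square-integrable under both conditional densities, and $J_{x_i}s=J_{x_i}A$.

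By (4), the linear map $A\mapsto J_{x_1}A-J_{x_2}A$ takes these functions into a space of dimension at most $2q$. If $A$ is in its kernel, put $\delta=J_{x_1}A=J_{x_2}A$. Differentiating $\delta f(\cdot\mid x_i)$ gives
$$A-\mathbb E(A\mid X=x_i)=\delta'+\delta\,\ell(\cdot,x_i),\qquad i=1,2,$$
almost everywhere. Thus $\delta\{\ell(\cdot,x_1)-\ell(\cdot,x_2)\}$ is constant. This constant determines $\delta$, and $\delta$ determines $A$ up to an additive constant. The kernel therefore has dimension at most one modulo constants. ∎

### B.3 Counting translations

Write $e_\tau(\omega)=\exp(i\tau\omega)$. The next proof begins with the classical Fourier argument for the linear independence of translates (Edgar and Rosenblatt 1979) and then compares leading terms.

**Lemma 4.** *Let $\mathcal B_0$ and $\mathcal B_1$ be finite-dimensional complex spaces of continuous functions on $\mathbb R$. At most $\dim\mathcal B_0\cdot\dim\mathcal B_1$ real numbers $\tau$ satisfy $e_\tau\mathcal B_1\cap\mathcal B_0\ne\{0\}$.*

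*Proof.* Let $\mathcal R$ be the ring of finite sums $\sum_jc_je_{\tau_j}$. A nonzero element of $\mathcal R$ is entire and has isolated zeros. Its product with a nonzero continuous function is therefore nonzero.

From a basis of $\mathcal B_0+\mathcal B_1$, choose a maximal subset $\nu_1,\dots,\nu_r$ that is linearly independent over $\mathcal R$. By maximality, each basis element has a nonzero multiplier in $\mathcal R$ that takes it into the $\mathcal R$-span of $\nu_1,\dots,\nu_r$. Let $p\ne0$ be the product of these multipliers. Every $\nu\in\mathcal B_0+\mathcal B_1$ then has a unique representation
$$p\,\nu=\sum_{j=1}^rp_j(\nu)\,\nu_j,\qquad p_j(\nu)\in\mathcal R .$$
The coefficients are linear in $\nu$, and they are not all zero when $\nu\ne0$.

For $\nu\neq0$, let $\deg\nu$ be the largest frequency occurring in any $p_j(\nu)$. Functions with pairwise distinct degrees are linearly independent over $\mathbb C$. Hence the degree takes at most $\dim\mathcal B_w$ values on $\mathcal B_w\setminus\{0\}$.

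If $0\ne\nu\in\mathcal B_1$ and $e_\tau\nu\in\mathcal B_0$, uniqueness gives $p_j(e_\tau\nu)=e_\tau p_j(\nu)$. Therefore $\tau=\deg(e_\tau\nu)-\deg\nu$, which leaves at most $\dim\mathcal B_0\cdot\dim\mathcal B_1$ possibilities. ∎

### B.4 Proof of Theorem 1

For $s\in L^2(Q_w)$, define
$$\nu_{w,s}(\omega)=\mathbb E_{Q_w}\big[s(T,X)\,e^{i\omega T}\{\ell_w(T,X)+i\omega\}\big].$$
By (A1) and dominated convergence, this is a continuous function of $\omega$.

It vanishes if $s$ depends on $x$ alone. Indeed, for almost every $x$, both $f_w(\cdot\mid x)$ and its derivative are integrable, so
$$\int\partial_t\{e^{i\omega t}f_w(t\mid x)\}\,dt=0 .$$

Let $\mathcal B_w$ be the complex span of the functions $\nu_{w,s}$, where $s$ ranges over the additive elements of the space $\mathcal S$ of arm $w$. Lemma 3(b) gives $\dim\mathcal B_w\le2q+1$. Define
$$\mathcal E=\{\tau:\ e_\tau\mathcal B_1\cap\mathcal B_0\ne\{0\}\}.$$
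This set depends neither on $h$ nor on the allocation ratio. By Lemma 4, it has at most $(2q+1)^2$ elements.

Let $\eta$ be a smooth function that is bounded together with its derivative. Consider the path $h_\varepsilon=h+\varepsilon\,\eta(h)$, with $\tau$, $Q_0$, and $Q_1$ fixed. Write $\eta_w(t)=\eta(t+\tau w)$. In arm $w$, the conditional density of the original variable $T$ becomes
$$f_w\big(t+\varepsilon\eta_w(t)\mid x\big)\{1+\varepsilon\eta_w'(t)\}.$$
A change of variables and (A1) show that the Fisher information is finite and continuous in $\varepsilon$. The path is therefore differentiable in quadratic mean (van der Vaart 1998, Lemma 7.6). It is smooth, with score $\eta_w\ell_w+\eta_w'$. Likewise, changing only $\tau$ gives a smooth path with score $-W\ell_1$.

Let $\psi_w$ be the restriction of $\psi$ to arm $w$. Apply $\mathbb E(\psi s)=\dot\tau$ to the paths with $\eta(t)=\cos\omega t$ and $\eta(t)=\sin\omega t$, and to the path that changes $\tau$. This gives
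$$\pi_0\,\nu_{0,\psi_0}+\pi_1\,e_\tau\,\nu_{1,\psi_1}=0,\qquad-\pi_1\,\nu_{1,\psi_1}(0)=1.\tag{5}$$

Suppose that $B=0$. By Lemma 2, both $\psi_w$ are additive. By Lemma 3(a), $\nu_{w,\psi_w}\in\mathcal B_w$. Equation (5) then shows that $\tau\in\mathcal E$. ∎

### B.5 Proof of Corollary 1

Choose a margin-preserving $\kappa$ with $\mathbb E(\psi\kappa)\ne0$. The efficient influence function $\psi^{(M)}$ of the $M$th submodel is the projection of $\psi$ onto its score space. These spaces are nested with a dense union, so $\psi^{(M)}\to\psi$ in $L^2(P)$. Hence $\mathbb E(\psi^{(M)}\kappa)\to\mathbb E(\psi\kappa)\ne0$, and Lemma 1(c) applies. ∎

## Appendix C. Proofs for the Gaussian copula

### C.1 Proof of Theorem 2

Model (3) has the form (2) with $q=1$, $K(r,\zeta)=\Phi(r-\zeta)$, $R_w=a_wz$, and $\zeta_w(x)=b_w^\top v(x)$. Condition (A2) holds because $b_w\neq0$. For every $x$, the space $\mathcal L_x$ is spanned by $1/z'$.

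For two points with different values of $\zeta_w$, the proof of Lemma 3(b) shows that the solutions $A$ of (4) form a space of dimension at most two modulo constants. Direct integration gives
$$J_xz=-\frac1{a_w^2z'},\qquad J_x(z^2)=-\frac{z+\zeta_w(x)/a_w}{a_w^2z'},$$
so $z$ and $z^2$ are solutions. They therefore span all solutions modulo constants.

Suppose that $B=0$. Then $\psi_w=A_w(T)+D_w(X)$, where $A_w$ is a polynomial in $z$ of degree at most two. Write $A_w'=L_w(z)z'$ with $L_w$ affine. By the second equation in (5), $L_1\not\equiv0$.

Take $\eta$ with compact support. The score $\eta_w\ell_w+\eta_w'$ has conditional mean zero given $X$, and conditional mean $(g\eta_w)'/g$ given $T$. Its orthogonality to $\psi$ and an integration by parts give
$$\pi_0\,g(t)A_0'(t)=-\pi_1\,g(t-\tau)A_1'(t-\tau)\quad\text{for all }t .$$
Since $g=\phi(z)z'$, this reads
$$\pi_0\,\phi(z(t))\,L_0(z(t))\,z'(t)^2=-\pi_1\,\phi(z(t-\tau))\,L_1(z(t-\tau))\,z'(t-\tau)^2.\tag{6}$$

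Let $M_w$ be the distribution function with density proportional to $\{\phi(z)|L_w(z)|\}^{1/2}$. Take square roots of absolute values in (6), integrate, and normalize. We obtain
$$M_0(z(t))=M_1(z(t-\tau))\quad\text{for all }t .$$

By (6), either both $L_w$ are nonzero constants, or each has exactly one zero. In the first case $M_0=M_1$. This function is strictly increasing, so $\tau=0$.

In the second case, the zeros are $z_0=z(t_0)$ and $z_1=z(t_0-\tau)$ for some $t_0$, and $M_0(z_0)=M_1(z_1)$. But
$$\frac{M_w(z_w)}{1-M_w(z_w)}=\frac{\int_0^\infty\sqrt u\,e^{-u^2/4+z_wu/2}\,du}{\int_0^\infty\sqrt u\,e^{-u^2/4-z_wu/2}\,du}$$
is a strictly increasing function of $z_w$. Hence $z_0=z_1$, and again $\tau=0$. ∎

### C.2 Proof of Theorem 3

**The efficient score.** Write $a$ and $b$ for the common values in (3). At the given distribution, both arms have the same law. The scores for $\tau$ and for the predictive effects are $Ws_\tau$ and $Ws_b$. Here $s_\tau$, $s_b$, and all remaining scores do not involve $W$.

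The remaining scores span $s_\tau$ and $s_b$, through the intercept of $h$ and the prognostic effects. Every function of the form $(W-\pi_1)s$, with $s$ free of $W$, is orthogonal to them. Consequently,
$$\psi=\frac{(W-\pi_1)S}{\pi_0\pi_1\mathbb ES^2},\qquad S=s_\tau-c^\top s_b,$$
where $c$ is a least-squares coefficient for NAMI-HTE and $c=0$ for NAMI.

The function $S$ is the score in the direction $(\dot\tau,\dot b)=(1,-c)$. Put $e(z,v)=az-b^\top v$, and define $\delta>0$ by $\delta(z(t))=z'(t)$. The derivative of $e$ in this direction is
$$\dot e(z,v)=\xi(z)+c^\top v,\qquad\xi(z)=-a\,\delta(z)-\frac{b^\top\Sigma c}{a}\,z .$$
In particular,
$$c=0\quad\text{implies}\quad\xi<0\text{ everywhere.}\tag{7}$$

Let $\bar S=\mathbb E(S\mid Y,X)$, which averages over censoring if there is any. We show that $\bar S$ is not additive. Write $m=\phi/(1-\Phi)$. Then $m(e)/e\to1$ as $e\to\infty$, and $m(e)$ decays faster than any power as $e\to-\infty$.

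**Binary and ordinal outcomes.** Let $z_-\le z_+$ be the lowest and highest cutpoints. The score in the lowest category minus the score in the highest category is
$$m\{-e(z_-,v)\}\,\dot e(z_-,v)+m\{e(z_+,v)\}\,\dot e(z_+,v).$$
Additivity would make this continuous function of $v$ constant.

Put $v=v_0+ub$ and let $u\to-\infty$. The first term tends to zero, while $m\{e(z_+,v)\}\to\infty$. Thus the affine function $\dot e(z_+,v)$ tends to zero along the line, and so vanishes on it. Since $v_0$ is arbitrary, $c=0$ and $\xi(z_+)=0$. This contradicts (7).

**Continuous outcomes.** Let $H$ be the distribution of the censoring time $C$ on the $z$-scale, and put $\bar H(z)=\mathbb P(C\ge z)$. Then
$$\bar S(z,v)=\bar H(z)\left\{\frac{\xi'(z)}a-e(z,v)\,\dot e(z,v)\right\}-\int_{(-\infty,z)}m\{e(r,v)\}\,\dot e(r,v)\,H(dr).$$
Suppose that $\bar S$ is additive. For almost all $z_1<z_2$, the continuous function $\bar S(z_2,v)-\bar S(z_1,v)$ is then constant in $v$. It is a polynomial in $v$ minus
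$$I(v)=\int_{[z_1,z_2)}m\{e(r,v)\}\,\dot e(r,v)\,H(dr).$$
Along every line $v=v_0+ub$, we have $I(v)\to0$ as $u\to+\infty$. The polynomial therefore converges to that constant along every such line, so it equals the constant. It follows that $I\equiv0$.

In case (iii), choose $z_1,z_2$ with $H([z_1,z_2))>0$. As $u\to-\infty$, we have $m\{e(r,v_0+ub)\}/|u|\to\|b\|^2$ uniformly in $r\in[z_1,z_2)$. Dividing $I=0$ by $u^2$ gives $c^\top b=0$. Dividing instead by $|u|$ then gives
$$\int_{[z_1,z_2)}\{\xi(r)+c^\top v_0\}\,H(dr)=0\quad\text{for every }v_0 .$$
Hence $c=0$ and $\int_{[z_1,z_2)}\xi\,dH=0$, which contradicts (7).

In case (i), $\bar H\equiv1$. The vanishing of the linear part of the polynomial gives
$$\{\xi(z_2)-\xi(z_1)\}\,b=a(z_2-z_1)\,c .$$
Thus $\xi$ is affine, and so is $\delta$. A positive affine function on $\mathbb R$ is constant. Hence $z(t)$ is affine and $G$ is normal, contrary to the assumption.

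**The null trials.** By Lemma 2, there is a bounded $\kappa_0(Y,X)$, centered given $Y$ and given $X$, with $\mathbb E(S\kappa_0)>0$. The function $\kappa=(W-\pi_1)\kappa_0$ is margin-preserving, and
$$\mathbb E(\psi\kappa)=\frac{\mathbb E(S\kappa_0)}{\mathbb ES^2}>0 .$$
So $B>0$. Under $P_\varepsilon$, the two outcome distributions are identical. Lemma 1(c) gives a nonzero limit of $\hat\tau$ for every sufficiently small $\varepsilon\ne0$, which proves the claim about Wald tests.

For NAMI, $S=s_\tau$. The perturbation leaves the pooled distribution of outcome and covariates unchanged, so the null-model fit converges to the original parameter. Let $\hat s_i$ be the fitted score residuals and $\bar W$ the proportion treated. By (R),
$$\frac1n\sum_{i=1}^n(W_i-\bar W)\hat s_i\to\varepsilon\,\pi_0\pi_1\,\mathbb E(S\kappa_0)\ne0$$
in probability, and $n^{-1}\sum_i\hat s_i^2=O_P(1)$. Under permutation of the treatment labels, the statistic has mean zero and variance $O_P(n^{-1})$. By Chebyshev's inequality, the two-sided permutation $p$-value tends to zero. ∎

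## Appendix D. Proofs of the Propositions

**Proposition 1.** Fix an arm. Let $Q^0$ be the working distribution with the true margins, and let $Q$ be the one with other margins and the same $\rho_w$. If the true margins are not absolutely continuous with respect to the other margins, the expected log-likelihood ratio is $+\infty$.

Otherwise, $\rho_w$ cancels from $\log(dQ^0/dQ)$. What remains is a function of $y$ plus a function of $x$, each with an integrable negative part. Its expectation depends on the margins only. Under the true distribution it therefore equals its expectation under $Q^0$, which is the Kullback–Leibler divergence of $Q^0$ from $Q$. This is positive unless the margins agree. Summing over the arms proves the claim. ∎

**Proposition 2.** The working model makes the vector of transformed covariates and $h(Y)$ normal in arm $w$, with mean $(0,\dots,0,\tau w)$. Changing $\tau$ or the intercepts leaves the Jacobian terms unchanged. For fixed covariance matrices, the expected Gaussian log-likelihood is uniquely maximized by matching the means in both arms.

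This matching is feasible. The covariate means are equal across arms by randomization, and the intercept of $h$ and $\tau$ fit the two outcome means. This gives the formula for $\tau^*$.

Now let $h$ be linear, and hold the covariate transformations fixed up to affine maps. The expected Gaussian log-likelihood is uniquely maximized by also matching the covariance matrices: arm by arm for NAMI-HTE, and pooled within arms for NAMI. This is again feasible, because the covariate block and the outcome variance are common to both arms and the covariances between outcome and covariates are free. The unit-variance constraint then makes the slope of $h^*$ the reciprocal of the outcome standard deviation. Hence $\tau^*$ is Cohen's $d$. ∎
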